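\documentclass[a4paper,12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\curl}{curl}
\begin{document}
\begin{center}
{\Large Rough Deterministic Forcing Restores Existence of Optimal Controls for a Class of Locally Monotone SPDE with Additive Noise}
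\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We ask whether a nonconvex control problem for a stochastic partial differential equation (SPDE) has an optimal control adapted to the given Wiener process. The noise is additive and may be arbitrarily degenerate. The control is constrained to a bounded closed convex set, has quadratic cost, and acts through finitely many actuators, or countably many of summable weighted size. For smooth locally monotone coefficients satisfying an integrability condition, we prove existence and uniqueness for almost every deterministic H\"older continuous force applied through the actuators, in the sense of prevalence. This covers the periodic 2D Navier--Stokes equations at every viscosity, with spatially regular noise. The irregularity of the force is needed: for each $k\geq1$ we construct a linear parabolic equation in this class, with a smooth terminal cost, that has no optimal control for any initial state and any force of class $C^{k+2}$. Its coefficients are $C^k$ in time.
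\end{abstract}

\section{Introduction}
Fix $T>0$, a Gelfand triple $V\subset H\subset V'$ and a separable Hilbert space $\cO$. We study the controlled equation
\begin{equation}\label{eq}
du=\bigl(Au+B(t,u)+\cC(\Phi(t)+f(t))\bigr)dt+\Xi(t)\,dW(t),\qquad u(0)=u_0 .
\end{equation}
Here $A$ is linear and coercive, $B$ is locally monotone, $\cC$ is a linear control operator, and $f:[0,T]\to\cO$ is a given \emph{deterministic} force. The control $\Phi$ takes values in a bounded closed convex set and is progressively measurable for the filtration generated by $W$. It is chosen to minimize
\begin{equation}\label{cost}
\cJ_f(\Phi)=\E\Bigl[\int_0^T\Bigl(\cL(t,u(t))+\tfrac12\|\Phi(t)\|_{\cO}^2\Bigr)dt+\cK(u(T))\Bigr].
\end{equation}

Maximum principles for locally monotone equations, such as the one formulated by Coayla-Teran \cite{CT} in the framework of Liu and R\"ockner \cite{LR}, begin with an optimal control adapted to this filtration. Our subject is whether there is one. The direct method does not decide this. The functional $\cJ_f$ is not convex, and a minimizing sequence may oscillate as a function of the Wiener path, a variable in which the equation provides no compactness.

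We prove two complementary results.

\emph{Existence for almost every rough force} (Theorem \ref{main}). Assume the conditions {\bf A1}--{\bf A5} and {\bf H1} below. There is a centered Gaussian measure $\mu$, carried by $C^{1/50}([0,T];\cO)$, such that for every square integrable $f_0$ and $\mu$-almost every $f$, the problem with force $f_0+f$ has a unique optimal control. Every minimizing sequence converges to it, and it satisfies the maximum principle. We assume no convexity, no smallness, and no relation between the directions of the noise and those of the control. The assumptions hold for the periodic 2D Navier--Stokes equations with any viscosity and any horizon, for an $H^1$ initial state, $H^2$ actuators and an $H^3$-valued noise (Proposition \ref{ns}).

\emph{Nonexistence for every initial state and every smooth force} (Theorem \ref{counter}). For each $k\geq1$ there is a heat equation on the circle, with one actuator, one Brownian motion, a rank one linear term of class $C^k$ in time and a smooth bounded terminal cost, for which no optimal control exists, whatever $u_0\in H$ and $f\in C^{k+2}$ are. The first result applies to this equation. Thus in this class neither a generic initial state nor a generic smooth force guarantees existence, whereas a generic H\"older force does.

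Earlier existence theorems avoid the difficulty in several ways. One may minimize over a class of feedback laws with compactness properties \cite{Li,CMF,Zo}. One may let the probability space be part of the solution \cite{ENJ,GS,KMMS}. With a sufficiently nondegenerate noise one may use dynamic programming \cite{DD}. Perturbed minimization principles \cite{EL} give generic solvability when the perturbation is itself an arbitrary adapted process. The closest positive result known to us is due to Cardaliaguet and Souganidis \cite{CS}. In finite dimension, for additive noise and a special quadratic Hamiltonian with control in all directions, they obtain adapted optimal trajectories from almost every initial point. Theorem \ref{counter} shows that no statement of that form holds for the class (\ref{eq}). On the negative side, the example of Wang and Zhang \cite{WZ} puts Tsirelson's discontinuous path functional \cite{Ts} into the cost, and the equations without strong solution of Cox and Robinson \cite{CR} come from controlling the diffusion. Our example also uses Tsirelson's infinite product of independent phases.

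The idea that a prevalent \cite{HSY} irregular function can regularize an equation comes from the theory of ODE; see Galeati and Gubinelli \cite{GG}. Our mechanism is different. We exchange two nearly optimal controls at a stopping time. This bounds the probability that they separate quickly by second differences of the value as a function of $f$, and those can be estimated on average. The final count over scales is in the spirit of Crippa and De Lellis \cite{CDL}. We do not treat multiplicative noise, and we do not determine the exact regularity of $f$ at which the answer changes.

Section 2 contains the assumptions and their verification for the Navier--Stokes equations. Section 3 sets up the control problem and estimates the state. Section 4 studies the adjoint equation. The existence theorem is proved in Section 5 and the nonexistence theorem in Section 6.

\section{Notation and Assumptions}
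The spaces $V\subset H\cong H'\subset V'$ are real separable Hilbert spaces with dense continuous inclusions. We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and inner product of $H$, and $\langle\cdot,\cdot\rangle$ for the duality of $V'$ and $V$. Let $\HH=L^2(0,T;\cO)$, with norm $|\cdot|$, inner product $(\cdot,\cdot)_{\HH}$ and closed balls $\BB_R$ centered at $0$. The letter $c$ denotes positive constants that may change from line to line.

Let $W$ be a cylindrical Wiener process on a separable Hilbert space $U$, and let $(\cF_t)$ be its completed natural filtration. All martingales of this filtration have continuous versions. The map $\Xi:[0,T]\to L_2(U;H)$ is deterministic, measurable and bounded. We set $w(t)=\int_0^t\Xi\,dW$. The norm of $w$ in $C^{1/3}([0,T];H)$ has moments of all orders. The initial state $u_0$ is deterministic, and belongs to $V$ except in Section 6.

We fix constants $\theta,K>0$, a Banach space $X$ continuously embedded in $V$, and a norm $\|\cdot\|_Y$ on $V$ such that $\|v\|_Y^2\leq K\|v\|\|v\|_V$. Below $s,t\in[0,T]$ and $u,\tilde u,v\in V$ are arbitrary, and $K_*=K(1+\|u\|_V+\|\tilde u\|_V)^K$.
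\begin{enumerate}
\item[{\bf A1})] (Coercivity) $A\in L(V,V')$ and $2\langle Av,v\rangle\leq-\theta\|v\|_V^2$.
\item[{\bf A2})] (Smoothness) $B:[0,T]\times V\to V'$ is continuous and Fr\'echet differentiable in $u$, with $\|B(t,u)\|_{V'}+\|B_u(t,u)\|_{L(V,V')}\leq K_*$ and
$$\|(B_u(t,u)-B_u(s,\tilde u))v\|_{V'}\leq K_*(|t-s|+\|u-\tilde u\|_Y)\|v\|_Y .$$
\item[{\bf A3})] (Local monotonicity) For a convex Borel function $\rho:V\to[0,\infty]$,
$$2\langle B_u(t,u)v,v\rangle\leq\tfrac\theta2\|v\|_V^2+\rho(u)\|v\|^2 .$$
\item[{\bf A4})] (Actuators) For $x\in X$, both $Ax$ and $B_u(t,u)x$ lie in $H$ and have norm at most $K_*\|x\|_X$. Moreover $\cC\in L(\cO,X)$, and $\sum_{l\geq1} l^4\|\cC e_l\|_X^2<\infty$ for a finite or infinite orthonormal basis $(e_l)$ of $\cO$.
\end{enumerate}

\begin{definition}
Given a path of $w$ and $z\in\HH$, a pathwise solution is a function $u^z\in C([0,T];H)\cap L^\infty(0,T;V)$ with $\rho(u^z)\in L^1(0,T)$ such that, in $V'$,
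$$u^z(t)=u_0+\int_0^t\bigl(Au^z+B(s,u^z)+\cC z\bigr)ds+w(t),\qquad t\in[0,T].$$
\end{definition}
By {\bf A1}, {\bf A3} and Gronwall's inequality it is unique, and its restriction to $[0,t]$ depends on $z$ only through $z1_{[0,t]}$. Our last condition plays the role of the exponential moment condition in \cite[Section 5]{CT}.
\begin{enumerate}
\item[{\bf A5})] (Integrability) Almost surely $u^z$ exists for all $z\in\HH$, and each $u^z$ is adapted. For every $R$ there is a random variable $\Lambda$, with moments of all orders, such that almost surely
$$\sup_{t\leq T}\|u^z(t)\|_V+\exp\int_0^T\rho(u^z)\,dt\leq\Lambda\qquad\text{for all }z\in\BB_R .$$
\end{enumerate}

The next proof combines the subquadratic bound on the linearization used by Hairer and Mattingly \cite{HM} with a partition of the noise path as in Cass, Litterer and Lyons \cite{CLL}.

\begin{proposition}\label{ns}
Let $H$ be the space of divergence free $L^2$ vector fields of mean zero on the two-dimensional torus, $P_H$ the Leray projection, and $V=H\cap H^1$. Let $A=\nu\Delta$ and $B(t,u)=-P_H(u\cdot\nabla u)+h(t)$, with $\nu>0$ and $h\in C([0,T];H)$. Let $u_0\in V$, let $\Xi\in L_2(U;H\cap H^3)$ be constant, and let $\cC\in L(\cO,H\cap H^2)$ satisfy $\sum_l l^4\|\cC e_l\|_{H^2}^2<\infty$. Then {\bf A1}--{\bf A5} hold.
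\end{proposition}
\begin{proof}
Take $\|v\|_V=\|\nabla v\|$, $\theta=2\nu$, $X=H\cap H^2$ and $\|\cdot\|_Y=\|\cdot\|_{L^4}$. Conditions {\bf A1}, {\bf A2} and {\bf A4} follow from the inequalities of H\"older, Sobolev and Ladyzhenskaya. Also
$$2|\langle B_u(t,u)v,v\rangle|\leq2\|\nabla u\|_{L^4}\|v\|_{L^4}\|v\|\leq\nu\|v\|_V^2+c\|u\|_{H^2}^{4/3}\|v\|^2 ,$$
so {\bf A3} holds with $\rho(u)=c\|u\|_{H^2}^{4/3}$.

For every continuous $H\cap H^3$-valued path $w$ and every $z\in\HH$ there is a solution $u\in C([0,T];V)\cap L^2(0,T;H^2)$, and it is adapted. This is the classical 2D theory applied to $u-w$; see \cite[Chapter 2]{KS}. Put $t_0=0$ and $t_{i+1}=\inf\{t>t_i:\|w(t)-w(t_i)\|_{H^3}=1\}$. Let $N$ be the number of $i\geq1$ with $t_i\leq T$. On $[t_i,t_{i+1})$ set $\zeta=w-w(t_i)$ and $q=\curl(u-\zeta)$. Then
$$q'=\nu\Delta(q+\curl\zeta)-u\cdot\nabla(q+\curl\zeta)+\curl(h+\cC z).$$
We test with $q$, using $(u\cdot\nabla q,q)=0$, $\|\nabla\curl\zeta\|_{L^4}\leq c$ and $\|u\|_{L^4}\leq c(1+\|q\|)$. This gives
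\begin{equation}\label{enst}
\frac{d}{dt}\|q\|^2+\nu\|\nabla q\|^2\leq c\,(1+\|q\|^2+\|z(t)\|_{\cO}^2).
\end{equation}
Hence $m=(1+\|q\|^2)^{1/2}$ satisfies $m'\leq c(1+\|z\|_{\cO}^2)m$ between the $t_i$, and it jumps by at most $c$ at each $t_i$. So $\sup m\leq c_R(1+N)$ for $z\in\BB_R$. Each of the $N$ jumps of $\|q\|^2$ is then at most $c_R(1+N)$, and integrating (\ref{enst}) yields
$$\sup_t\|u\|_V^2+\int_0^T\|u\|_{H^2}^2dt\leq c_R(1+N)^2,\qquad\int_0^T\rho(u)\,dt\leq c_R(1+N)^{4/3}.$$
If $\Xi=0$ then $N=0$. Otherwise the differences $t_{i+1}-t_i$ are independent copies of $t_1$, and $\PP(t_1\leq s)\leq ce^{-1/(cs)}$ by scaling and Fernique's theorem. If $N\geq2j$, at least $j$ of the first $2j$ differences are at most $T/j$. Therefore $\PP(N\geq2j)\leq4^j(ce^{-j/(cT)})^j$. So $N$ has a Gaussian tail, and {\bf A5} follows.
\end{proof}

\section{The Control Problem and Estimates for the State}
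Let $\cO_1\subset\cO$ be nonempty, bounded, closed and convex. The set $\mathcal U$ of admissible controls consists of the $(\cF_t)$-progressively measurable $\cO_1$-valued processes. It is closed in $L^2(\Omega;\HH)$. On the cost we assume:
\begin{enumerate}
\item[{\bf H1})] $\cL:[0,T]\times H\to\mathbb R$ and $\cK:H\to\mathbb R$ are continuous and Fr\'echet differentiable in $u$, and
$$\|\cL_u(t,u)-\cL_u(s,\tilde u)\|+\|\cK'(u)-\cK'(\tilde u)\|\leq K(|t-s|+\|u-\tilde u\|).$$
\end{enumerate}
Conditions {\bf A1}--{\bf A5} and {\bf H1} are in force until the end of Section 5. We put
$$\eps=\tfrac1{12}.$$
In this section and the next, $\Lambda\geq1$ denotes random variables with moments of all orders. They depend on $R$ but not on the elements of $\BB_R$ under consideration. For $\psi\in\HH$ define the seminorm
$$\|\psi\|_*=\|F\|_{L^4(0,T;X)}+\|F(T)\|_X,\qquad F(t)=\cC\int_0^t\psi(s)\,ds .$$
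Note that $\|\psi\|_*\leq c|\psi|$.

Let $z,z+\psi\in\BB_R$, $u=u^z$ and $\tilde u=u^{z+\psi}$. Set
$$\mathcal A(t)=A+\int_0^1B_u\bigl(t,u+s(\tilde u-u)\bigr)ds .$$
Then $\|\mathcal A(t)\|_{L(V,V')}\leq\Lambda$. By convexity of $\rho$,
$$2\langle\mathcal Av,v\rangle\leq-\tfrac\theta2\|v\|_V^2+(\rho(u)+\rho(\tilde u))\|v\|^2 .$$
Galerkin's method and Gronwall's inequality show that $\zeta'=\mathcal A\zeta+g$ has a unique solution for $\zeta(0)\in H$ and $g\in L^2(V')$, and that
\begin{equation}\label{lin}
\sup_t\|\zeta\|+\|\zeta\|_{L^2(V)}+\|\zeta'\|_{L^2(V')}\leq\Lambda\bigl(\|\zeta(0)\|+\|g\|_{L^2(V')}\bigr).
\end{equation}
The same holds for the backward equation with $\mathcal A^*$ in place of $\mathcal A$.

\begin{lemma}\label{state}
The difference $P=\tilde u-u$ satisfies $\sup_t\|P\|\leq\Lambda|\psi|$ and
$$\|P\|_{L^2(H)}+\|P(T)\|+\|P\|_{L^4(Y)}\leq\Lambda\|\psi\|_* .$$
Moreover $\|u(t)-u(s)\|+\|u(t)-u(s)\|_Y\leq\Lambda|t-s|^{\eps}$.
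\end{lemma}
\begin{proof}
The function $\zeta=P-F$ solves $\zeta'=\mathcal A\zeta+\mathcal AF$ with $\zeta(0)=0$. By (\ref{lin}), $\sup\|\zeta\|+\|\zeta\|_{L^2(V)}\leq\Lambda\|\psi\|_*$. Hence also $\|\zeta\|_{L^4(Y)}\leq\Lambda\|\psi\|_*$, and the bounds on $P$ follow. The equation gives $\|u(t)-u(s)\|_{V'}\leq\Lambda|t-s|^{1/3}$. Interpolating with the bound in $V$, we obtain the exponent $1/6$ in $H$ and $1/12$ in $Y$.
\end{proof}

In particular $u^z$ is continuous in $z$. So for $\Phi\in\mathcal U$ the process $u^{\Phi+f}$ is adapted, and it is the solution of (\ref{eq}). With
$$G(z)=\int_0^T\cL(t,u^z(t))\,dt+\cK(u^z(T))$$
the cost (\ref{cost}) reads $\cJ_f(\Phi)=\E[G(\Phi+f)+\frac12|\Phi|^2]$. Let $\cV(f)=\inf_{\mathcal U}\cJ_f$. We call $\Phi\in\mathcal U$ \emph{$\kappa$-optimal} if $\cJ_f(\Phi)\leq\cV(f)+\kappa$.

\begin{definition}
Let $\osc(f)$ be the limit, as $\kappa\downarrow0$, of the diameter in $L^2(\Omega;\HH)$ of the set of $\kappa$-optimal controls. The problem is well posed at $f$ if $\osc(f)=0$.
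\end{definition}

\section{The Adjoint Equation}
For $z\in\BB_R$ and $u=u^z$ we solve, path by path,
\begin{equation}\label{adj}
-\pi'=(A+B_u(t,u))^*\pi+\cL_u(t,u),\qquad\pi(T)=\cK'(u(T)).
\end{equation}
The solution is not adapted. By (\ref{lin}), $\sup\|\pi\|+\|\pi\|_{L^2(V)}+\|\pi'\|_{L^2(V')}\leq\Lambda$. We set $\nabla G(z)=\cC^*\pi\in\HH$, where $\cC^*$ is the adjoint of $\cC:\cO\to H$.

\begin{proposition}\label{taylor}
If $z,z+\psi\in\BB_R$, then $|G(z)|+|\nabla G(z)|\leq\Lambda$ and
\begin{equation}\label{T}
|G(z+\psi)-G(z)-(\nabla G(z),\psi)_{\HH}|\leq\Lambda\|\psi\|_*^2 .
\end{equation}
\end{proposition}
\begin{proof}
The first bound is immediate. We have $P'=(A+B_u(t,u))P+\cC\psi+g$, where $\|g\|_{V'}\leq\Lambda\|P\|_Y^2$ by {\bf A2}. Integrating the derivative of $(\pi,P)$ gives
$$(\cK'(u(T)),P(T))+\int_0^T(\cL_u(t,u),P)\,dt=(\cC^*\pi,\psi)_{\HH}+\int_0^T\langle g,\pi\rangle\,dt .$$
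The last integral is bounded by $\Lambda\|P\|_{L^4(Y)}^2$. By {\bf H1}, the left side differs from $G(z+\psi)-G(z)$ by at most $c(\|P\|_{L^2(H)}^2+\|P(T)\|^2)$. Now use Lemma \ref{state}.
\end{proof}
It follows that $\nabla G$ is continuous in $z$ and jointly measurable, and that $\cJ_f$ is continuous on $\mathcal U$. It also follows that $f\mapsto\cJ_f(\Phi)$ is Lipschitz on bounded sets, uniformly in $\Phi$.

We next show that $\nabla G$ has slightly more than one time derivative. We use the wavelets of Cohen, Daubechies and Vial \cite{CDV}. They form an orthonormal basis of $L^2(0,T)$ of $C^1$ functions $\varphi$, arranged in generations $j\geq0$, with the following properties.
\begin{itemize}
\item Generation $j$ has at most $c2^j$ members, and $|\varphi(t)|+2^{-j}|\varphi'(t)|\leq c2^{j/2}$.
\item Its members are supported in intervals $I_\varphi\subset[0,T]$ of a common length at most $c2^{-j}$, and no point lies in more than $c$ of these intervals.
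\item For $j\geq1$ they are orthogonal to affine functions.
\end{itemize}
The functions $\psi=\varphi e_l$ form an orthonormal basis of $\HH$. Put $n_l=\lceil\frac32\log_2l\rceil$, and let $\cS_n$ be the set of those $\psi$ for which $j+n_l=n$. Since $\sum_l2^{-n_l}<\infty$, we have for arbitrary real numbers $x_\psi$
\begin{equation}\label{W1}
\#\cS_n\leq c2^n,\qquad\sum_{\cS_n}\|\psi(t)\|_{\cO}^2\leq c2^n,\qquad\Bigl\|\sum_{\cS_n}x_\psi\psi(t)\Bigr\|_{\cO}^2\leq c\sum_{\cS_n}x_\psi^2\|\psi(t)\|_{\cO}^2 .
\end{equation}
The last two bounds also hold with $2^{-n}\psi'$ in place of $\psi$. For $j\geq1$ the primitive $\int_0^t\varphi$ is supported in $I_\varphi$ and bounded by $c2^{-j/2}$. Together with $\|\cC e_l\|_X^2\leq cl^{-4}$ this gives, for all $j\geq0$,
\begin{equation}\label{W2}
\|\psi\|_*^2\leq c\,l^{-4}2^{-3j/2}\leq c2^{-3n/2},\qquad\psi\in\cS_n .
\end{equation}

\begin{proposition}\label{decay}
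For $z\in\BB_R$ and $n\geq0$,
$$\Bigl(\sum_{\psi\in\cS_n}(\nabla G(z),\psi)_{\HH}^2\Bigr)^{1/2}\leq\Lambda2^{-n(1+\eps)} .$$
\end{proposition}
\begin{proof}
Let $\|x\|_X\leq1$ and $p(t)=(\pi(t),x)$. Then $|p(t)|\leq\Lambda$ and
$$-p'=g:=\bigl(\pi,(A+B_u(t,u))x\bigr)+(\cL_u(t,u),x).$$
Interpolation between $V$ and $V'$ gives $\|\pi(\cdot+h)-\pi\|_{L^2(0,T-h;H)}\leq\Lambda h^{1/2}$. In $g(t+h)-g(t)$ we pair the increment of $\pi$ with the bound of {\bf A4}. We pair the increment of $B_u(t,u)x$, estimated in $V'$ by {\bf A2} and Lemma \ref{state}, with $\|\pi\|_V$. For the last term we use {\bf H1}. The result is
$$\|g(\cdot+h)-g\|_{L^2(0,T-h)}\leq\Lambda h^{\eps}.$$
Let $\varphi$ belong to generation $j\geq1$, and let $d$ be the length of $I_\varphi$. Its primitive vanishes at $0$ and $T$, has mean zero, and has $L^2$ norm at most $d$. Integration by parts gives
$$\Bigl(\int_0^T p\varphi\,dt\Bigr)^2\leq d\iint_{I_\varphi\times I_\varphi}|g(t)-g(s)|^2\,ds\,dt .$$
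The sum over the generation is at most $\Lambda2^{-2j(1+\eps)}$, and this bound is trivial for $j=0$. Applying it to multiples of the vectors $\cC e_l$, we find that the sum over $\cS_n$ is at most $\Lambda2^{-2n(1+\eps)}\sum_l\|\cC e_l\|_X^22^{2n_l(1+\eps)}$. The series converges by {\bf A4}, because $2^{2n_l(1+\eps)}\leq cl^{13/4}$.
\end{proof}

Let $\mathcal P$ be the orthogonal projection of $L^2(\Omega;\HH)$ onto the progressively measurable processes, so that $(\mathcal P\xi)(t)=\E[\xi(t)|\cF_t]$ for a.e.\ $t$. Let $\Pi_{\cO_1}$ be the nearest point projection onto $\cO_1$. Nearly optimal controls nearly satisfy the maximum principle.

\begin{lemma}\label{mp}
Let $f\in\BB_R$ and $0<\kappa\leq1$. Let $\Phi$ be $\kappa$-optimal and put $\hat\Phi=\Pi_{\cO_1}(-\mathcal P\nabla G(\Phi+f))$. Then $\E|\hat\Phi-\Phi|^2\leq c\sqrt\kappa$, with $c$ depending on $R$.
\end{lemma}
\begin{proof}
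With $p=\mathcal P\nabla G(\Phi+f)$ we have $(\hat\Phi+p,\hat\Phi-\Phi)_{\HH}\leq0$. Since $\cO_1$ is bounded, (\ref{T}) gives for $0<s\leq1$
$$-\kappa\leq\cJ_f(\Phi+s(\hat\Phi-\Phi))-\cJ_f(\Phi)\leq s\,\E(\Phi+p,\hat\Phi-\Phi)_{\HH}+cs^2\leq-s\,\E|\hat\Phi-\Phi|^2+cs^2 .$$
Take $s=\sqrt\kappa$.
\end{proof}

\section{Existence and uniqueness for almost every force}
Let $\gamma_\psi$ be independent standard normal variables on an auxiliary probability space. Let $\mu$ be the law on $\HH$ of
\begin{equation}\label{mu}
\sum_{n\geq0}\alpha_n\sum_{\psi\in\cS_n}\gamma_\psi\psi,\qquad\alpha_n=2^{-n(1/2+\eps/4)} .
\end{equation}
By (\ref{W1}) and its version for derivatives, the $C^{1/50}$ norm of (\ref{mu}) is at most $c\sum_n2^{n(1/50-1/48)}\max_{\cS_n}|\gamma_\psi|$. This series has finite mean. Its terms are independent, and each is arbitrarily small with positive probability. So $\mu$ is carried by $C^{1/50}([0,T];\cO)$ and charges every ball of that space centered at $0$.

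Fix $f_0\in\HH$ and $R>0$, and let $\mu_0$ be the translate of $\mu$ by $f_0$. From now on $\Lambda$ is one fixed variable for which Propositions \ref{taylor} and \ref{decay} hold on a ball containing $\Phi+f$ for all $\Phi\in\mathcal U$ and $f\in\BB_{R+3}$. Constants may depend on $R$. For $f\in\BB_{R+1}$ and $g\in\BB_1$ put
$$\Delta(f,g)=2\cV(f)-\cV(f+g)-\cV(f-g)+4(\E\Lambda)\|g\|_*^2 .$$
This is a continuous function, even in $g$. It is nonnegative, since (\ref{T}) gives $\cJ_{f+g}+\cJ_{f-g}\leq2\cJ_f+2(\E\Lambda)\|g\|_*^2$.

\begin{lemma}\label{gauss}
There are numbers $\Gamma_\psi\geq0$ with $\sum_{\cS_n}\Gamma_\psi\leq c2^{-3n\eps/4}$ such that
$$\int_{\BB_R}\Delta(f,h\psi)\,\mu_0(df)\leq\Gamma_\psi h^2\qquad\text{for }\psi\in\cS_n,\ 0<h\leq\alpha_n .$$
\end{lemma}
\begin{proof}
By Proposition \ref{decay}, on $\BB_{R+3}$ each map $f\mapsto\cJ_f(\Phi)$ is Lipschitz with constant $c2^{-n(1+\eps)}$ along the finite dimensional space spanned by $\cS_n$. The same is then true of $\cV$. By the theorems of Rademacher and Fubini,
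\begin{equation}\label{grad}
\sum_{\cS_n}(\partial_\psi\cV)^2\leq c2^{-2n(1+\eps)}\qquad\mu_0\text{-a.e.\ on }\BB_{R+2}.
\end{equation}
Let $\chi(f)=\min\{1,(R+1-|f|)^+\}$. Freeze all coordinates of $f$ except $s=(f,\psi)_{\HH}$. This coordinate has a normal density $\varrho$ of variance $\alpha_n^2$. With $q=\chi\varrho$,
$$\int\bigl(2\cV(s)-\cV(s+h)-\cV(s-h)\bigr)q(s)\,ds=\int_0^h\!\!\int\cV'(s)\bigl(q(s+x)-q(s-x)\bigr)ds\,dx .$$
The integrand on the right vanishes outside $\BB_{R+2}$. For $0\leq x\leq\alpha_n$,
$$\int\frac{(q(s\pm x)-q(s))^2}{\varrho(s)}\,ds\leq2(e^{x^2/\alpha_n^2}-1)+2x^2\leq c\,\frac{x^2}{\alpha_n^2}.$$
Apply the Cauchy--Schwarz inequality and integrate over the frozen coordinates. Since $\Delta\geq0$ and $\chi=1$ on $\BB_R$, the assertion holds with
$$\Gamma_\psi=c\,\alpha_n^{-1}\Bigl(\int_{\BB_{R+2}}(\partial_\psi\cV)^2d\mu_0\Bigr)^{1/2}+c\|\psi\|_*^2 .$$
By (\ref{W1}), (\ref{W2}) and (\ref{grad}), the sum over $\cS_n$ is at most
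$$c\,\alpha_n^{-1}2^{n/2}2^{-n(1+\eps)}+c2^{-n/2}\leq c2^{-3n\eps/4}.\qedhere$$
\end{proof}

Now fix $f\in\BB_R$, $0<\kappa\leq1$, and two $\kappa$-optimal controls $\Phi^1,\Phi^2$. Set
$$\delta=\Phi^2-\Phi^1,\qquad D=\nabla G(\Phi^2+f)-\nabla G(\Phi^1+f),\qquad y=\mathcal PD .$$
Let $D_t=\E[D|\cF_t]$, a continuous $\HH$-valued martingale, and let $\Lambda_t=\E[\Lambda|\cF_t]$. We measure the separation of the two controls by
$$e(t)=\int_0^t\bigl(\|y\|_{\cO}^2+\|\delta\|_{\cO}^2\bigr)ds,\qquad\tau_r=\inf\{t:e(t)\geq r^2\}\wedge T\quad(r>0).$$
Choose $c_0$ with $4\|\cdot\|_*^2\leq c_0|\cdot|^2$. For given $r$ define the continuous adapted process
$$\Theta_t=-(D_t,\delta1_{[0,t]})_{\HH}+c_0r^2\Lambda_t .$$
It bounds the price of exchanging the two controls at time $t$.

\begin{lemma}\label{switch}
For every stopping time $\tau\leq\tau_r$, every $E\in\cF_\tau$ and every $g\in\BB_1$,
\begin{equation}\label{sw}
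2\bigl|\E[1_E(D_\tau,g)_{\HH}]\bigr|\leq\E[1_E\Theta_\tau]+2\Delta(f,g)+4\kappa .
\end{equation}
Moreover $\E\Theta_\tau\leq cr^2$.
\end{lemma}
\begin{proof}
The controls $\Psi^1=\Phi^1+1_E1_{(\tau,T]}\delta$ and $\Psi^2=\Phi^2-1_E1_{(\tau,T]}\delta$ are admissible, and $|\Psi^1|^2+|\Psi^2|^2=|\Phi^1|^2+|\Phi^2|^2$. The variable $d=\delta1_{[0,\tau]}$ is $\cF_\tau$-measurable and $|d|\leq r$. On $E$ we have $\Psi^1=\Phi^2-d$ and $\Psi^2=\Phi^1+d$. Consider
$$G(\Psi^1+f+g)+G(\Psi^2+f-g)-G(\Phi^1+f)-G(\Phi^2+f).$$
By (\ref{T}) this is at most $(D,g-d)_{\HH}+\Lambda(4\|g\|_*^2+c_0r^2)$ on $E$. Outside $E$ it is at most $-(D,g)_{\HH}+2\Lambda\|g\|_*^2$. Now use $\cV(f+g)+\cV(f-g)\leq\cJ_{f+g}(\Psi^1)+\cJ_{f-g}(\Psi^2)$ to get
$$-\Delta(f,g)\leq2\kappa+2\E[1_E(D_\tau,g)_{\HH}]-\E(D,g)_{\HH}+\E[1_E\Theta_\tau].$$
The same inequality for the empty event and $-g$ reads $-\Delta(f,g)\leq2\kappa+\E(D,g)_{\HH}$. Adding the two, and using both signs of $g$, we obtain (\ref{sw}). Finally, $d$ is progressively measurable, so $-\E(D,d)_{\HH}=-\E(y,d)_{\HH}\leq r^2/2$.
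\end{proof}

For $M>c_0\E\Lambda$ let $\sigma=\inf\{t:\Theta_t\geq Mr^2\}\wedge\tau_r$. Since $\Theta_0=c_0r^2\E\Lambda$, we have $\Theta\leq Mr^2$ on $[0,\sigma]$. For a basis element $\psi$ put
$$x_\psi=r^{-1}\sup_{t\leq\sigma}|(D_t,\psi)_{\HH}| .$$

\begin{lemma}\label{tail}
For $\lambda\geq Mr$,
$$\PP(\sigma<\tau_r)\leq\frac cM+\frac{4\kappa}{Mr^2},\qquad\PP(x_\psi\geq\lambda)\leq\frac{4\Delta(f,Mr\lambda^{-1}\psi)+8\kappa}{Mr^2}.$$
\end{lemma}
\begin{proof}
With $g=0$, (\ref{sw}) gives $\E[1_{\{\sigma=\tau_r\}}\Theta_\sigma]\geq-4\kappa$. Hence $Mr^2\PP(\sigma<\tau_r)\leq\E\Theta_\sigma+4\kappa$, which proves the first bound.

Next let $\tau=\inf\{t:(D_t,\psi)_{\HH}\geq\lambda r\}\wedge\sigma$ and $E=\{(D_\tau,\psi)_{\HH}\geq\lambda r\}$. Take $g=Mr\lambda^{-1}\psi$ in (\ref{sw}). Then
$$2Mr^2\PP(E)\leq Mr^2\PP(E)+2\Delta(f,g)+4\kappa .$$
The same argument applies to $-\psi$, and the second bound follows.
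\end{proof}

In the next lemma and in the proof of the theorem, $o(1)$ denotes a quantity that tends to $0$ as $\kappa\to0$, with $f,r,M,\ell$ fixed, uniformly over the pairs $\Phi^1,\Phi^2$. The constants $c$ do not depend on $f,r,M,\ell,\kappa$, and the constants $c_M$ do not depend on $f,r,\ell,\kappa$. The lemma says that $e$ is unlikely to pass quickly from $r^2/4$ to $r^2$, however small $r$ is.

\begin{lemma}\label{double}
Let $\beta=\eps/16$ and $0<r\leq1/M$. There is a Borel function $\zeta_{r,M}\geq0$ on $\BB_R$, with $\int_{\BB_R}\zeta_{r,M}\,d\mu_0\leq c_M$, such that for every $\ell>0$
$$\PP\bigl(e(T)\geq r^2,\ \tau_r-\tau_{r/2}\leq\ell\bigr)\leq\frac cM+c_Mr^{\eps/2}+c\,\ell^\beta\zeta_{r,M}(f)+o(1).$$
\end{lemma}
\begin{proof}
Let $\bar n$ be the largest $n$ with $\alpha_n^2\geq Mr$. In $L^2(\Omega;\HH)$ we have $y(t)=\sum_\psi(D_t,\psi)_{\HH}\psi(t)$. Write $y=y^\flat+y^\sharp$, where $y^\flat$ collects the sets $\cS_n$ with $n\leq\bar n$. Since $\mathcal P$ is a contraction, Proposition \ref{decay} gives
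\begin{equation}\label{high}
\E|y^\sharp|^2\leq c2^{-2(\bar n+1)(1+\eps)}\leq c(Mr)^{2(1+\eps)/(1+\eps/2)}\leq c_Mr^{2+\eps/2}.
\end{equation}
For $\psi\in\cS_n$ and an interval $I$ of length at most $\ell$ we have $\int_I\|\psi\|_{\cO}^2\leq\min\{1,c2^n\ell\}\leq c(2^n\ell)^{2\beta}$. If also $I\subset[0,\sigma]$, then (\ref{W1}) yields
\begin{equation}\label{low}
\|y^\flat\|_{L^2(I;\cO)}\leq c\,r\ell^\beta Z,\qquad Z=\sum_{n\leq\bar n}2^{n\beta}\Bigl(\sum_{\cS_n}x_\psi^2\Bigr)^{1/2}.
\end{equation}

To estimate $Z$, let $p=2-\eps/4$ and $n\leq\bar n$. For $\lambda\geq\alpha_n$ we have $Mr/\lambda\leq\alpha_n\leq1$, so Lemmas \ref{gauss} and \ref{tail} both apply. Doob's inequality also gives $\PP(x_\psi\geq\lambda)\leq c/(r\lambda)^2$. Thus
$$\PP(x_\psi\geq\lambda)\leq\frac{4\Delta(f,Mr\lambda^{-1}\psi)}{Mr^2}+\min\Bigl\{\frac{8\kappa}{Mr^2},\frac c{r^2\lambda^2}\Bigr\}.$$
As $p<2$, dominated convergence shows that $\sum_{\cS_n}\E x_\psi^p\leq q_n(f)+o(1)$, where
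$$q_n(f)=\sum_{\cS_n}\Bigl(\alpha_n^p+\int_{\alpha_n}^\infty p\lambda^{p-1}\,\frac{4\Delta(f,Mr\lambda^{-1}\psi)}{Mr^2}\,d\lambda\Bigr).$$
By Lemma \ref{gauss}, and because $\alpha_n\geq2^{-n}$,
$$\int_{\BB_R}q_n\,d\mu_0\leq c\,\alpha_n^{p-2}\bigl(2^n\alpha_n^2+M2^{-3n\eps/4}\bigr)\leq c_M2^{-n\eps/4}.$$
Set $\zeta_{r,M}=\sum_{n\leq\bar n}2^{n\beta}q_n^{1/p}$. The inequality $(\sum x_\psi^2)^{1/2}\leq(\sum x_\psi^p)^{1/p}$ and Jensen's inequality give
\begin{equation}\label{Z}
\E Z\leq\zeta_{r,M}(f)+o(1),\qquad\int_{\BB_R}\zeta_{r,M}\,d\mu_0\leq c_M\sum_{n\geq0}2^{n\eps/16-n\eps/8}\leq c_M .
\end{equation}

The map $\Pi_{\cO_1}$ is $1$-Lipschitz. So by Lemma \ref{mp}, $\|\delta(t)\|_{\cO}\leq\|y(t)\|_{\cO}+\nu(t)$ for a process $\nu$ with $\E\int_0^T\nu^2dt\leq c\sqrt\kappa$. Suppose that the event in the statement occurs and that $\sigma=\tau_r$. Then (\ref{low}), with $I=[\tau_{r/2},\tau_r]$, gives
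$$\tfrac34r^2=e(\tau_r)-e(\tau_{r/2})\leq c\,r^2\ell^{2\beta}Z^2+6|y^\sharp|^2+2\int_0^T\nu^2dt .$$
One of the three terms on the right is therefore at least $r^2/4$. We bound the three probabilities by Markov's inequality, using (\ref{Z}) and (\ref{high}). Adding the bound for $\PP(\sigma<\tau_r)$ from Lemma \ref{tail} completes the proof.
\end{proof}

\begin{theorem}\label{main}
Assume {\bf A1}--{\bf A5} and {\bf H1}, and let $\cO_1$ be nonempty, bounded, closed and convex. Let $\mathcal G$ be the set of $f\in\HH$ at which the problem is well posed.
\begin{enumerate}
\item[(i)] For every $f_0\in\HH$ we have $f_0+f\in\mathcal G$ for $\mu$-almost every $f$.
\item[(ii)] $\mathcal G$ is a dense $G_\delta$ subset of $\HH$. Its intersection with $C^{1/50}([0,T];\cO)$ is a dense $G_\delta$ subset of that space.
\item[(iii)] For $f\in\mathcal G$ there is a unique optimal control $\Phi^\star\in\mathcal U$, and every minimizing sequence converges to it in $L^2(\Omega;\HH)$. Let $\pi$ solve (\ref{adj}) with $z=\Phi^\star+f$, and put $v^\star(t)=\E[\pi(t)|\cF_t]$. Then, for a.e.\ $t$ and almost surely,
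$$\bigl(\Phi^\star(t)+\cC^*v^\star(t),\ \Phi^\star(t)-\phi\bigr)_{\cO}\leq0\qquad\text{for all }\phi\in\cO_1 .$$
\end{enumerate}
In particular this applies to the Navier--Stokes equations of Proposition \ref{ns}.
\end{theorem}
\begin{proof}
Recall that $\cJ_f(\Phi)$ is locally Lipschitz in $f$, uniformly in $\Phi$. So if $f'$ is close to $f$, every $\kappa/2$-optimal control for $f'$ is $\kappa$-optimal for $f$. Hence $\osc$ is upper semicontinuous, and $\mathcal G$ is a $G_\delta$ set.

Let $2^{-N}\leq1/M$ and $r_i=2^{-i}$ for $N<i\leq2N$. If $|\delta|\geq2^{-N}$, then $e(T)\geq r_i^2$ for all these $i$. The intervals $[\tau_{r_i/2},\tau_{r_i}]$ have disjoint interiors, so at most $T/\ell$ of them are longer than $\ell$. Averaging Lemma \ref{double} over $i$ therefore gives
$$\PP(|\delta|\geq2^{-N})\leq\frac T{\ell N}+\frac cM+c_M2^{-N\eps/2}+\frac{c\,\ell^\beta}N\sum_i\zeta_{r_i,M}(f)+o(1).$$
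Since $\cO_1$ is bounded, $\E|\delta|^2\leq4^{-N}+c\,\PP(|\delta|\geq2^{-N})$. Take the supremum over the pairs of $\kappa$-optimal controls, let $\kappa\to0$, and integrate in $f$. This yields
$$\int_{\BB_R}\osc(f)^2\,\mu_0(df)\leq4^{-N}+\frac{c}{\ell N}+\frac cM+c_M2^{-N\eps/2}+c_M\ell^\beta .$$
Let $N\to\infty$, then $\ell\to0$, then $M\to\infty$. The integral vanishes. As $R$ is arbitrary, (i) follows. The measure $\mu$ charges all balls of $C^{1/50}$ centered at $0$, so (i) gives the density statements in (ii).

If $f\in\mathcal G$, minimizing sequences are Cauchy and have a common limit. It is the unique optimal control, because $\mathcal U$ is closed and $\cJ_f$ is continuous. Lemma \ref{mp} gives $\Phi^\star=\Pi_{\cO_1}(-\cC^*v^\star)$, which is the stated inequality.
\end{proof}

\section{Nonexistence for all initial states and smooth forces}
Let $H$ be the space of real $L^2$ functions of mean zero on $\mathbb R/2\pi\mathbb Z$, and let $V=H\cap H^1$. Write $\hat u(j)=\frac1{2\pi}\int u(x)e^{-ijx}dx$. Let $W$ be a real Brownian motion and $\cO_1=[-1,1]$. We consider
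\begin{equation}\label{heat}
du=\bigl(\partial_x^2u+b(t)\re\hat u(1)+2(\Phi(t)+f(t))\cos x\bigr)dt+\Xi(t)\,dW,\qquad u(0)=u_0\in H,
\end{equation}
with the cost (\ref{cost}) and $\cL=0$. Here $b(t)$ and $\Xi(t)$ are functions of $x$.

\begin{theorem}\label{counter}
Let $T>0$ and let $k\geq1$ be an integer. There exist
\begin{itemize}
\item $b$, belonging to $C^k([0,T];H\cap H^m)$ for every $m$,
\item $\Xi$, belonging to $C^\infty([0,T];H\cap H^m)$ for every $m$,
\item $\cK\in C^\infty(H)$, bounded and with bounded derivatives of all orders,
\end{itemize}
such that for every $u_0\in H$ and every $f\in C^{k+2}([0,T])$ the infimum of $\cJ_f$ over $\mathcal U$ is not attained. If the conclusion is required only for $f=0$ and all $u_0\in H$, then $b$ can be taken $C^\infty$ in time.
\end{theorem}

For $u_0\in V$ these data satisfy {\bf A1}--{\bf A5} and {\bf H1}. Indeed, take $X=H\cap H^2$, $\|\cdot\|_Y=\|\cdot\|$ and $\rho$ constant. Then {\bf A5} follows from the linear estimate $\sup\|u^z\|_V\leq c(\|u_0\|_V+|z|+\sup\|w\|_{H^2})$. So the set $\mathcal G$ of Theorem \ref{main} may contain no function of class $C^3$.

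\begin{proof}
\emph{Step 1: the equation.} Put $\tau=T/(8k+14)$, $t_*=T-\tau$ and $t_n=t_*+\tau/n$ for $n\geq1$. Thus $T=t_1>t_2>\dots\downarrow t_*$. Let $I_n'$ and $I_n''$ be the left and right halves of $(t_{n+1},t_n)$, and let $I_n^-=(t_*-\tau/n,\,t_*-\tau/(n+1))$. Set
$$\lambda_n=4n^4,\qquad\varrho_n=e^{-\lambda_n\tau},\qquad c_n=\varrho_n^{4k+5},\qquad N_n=\lceil\varrho_n^{-4}\rceil .$$
Choose $\chi\in C_c^\infty((0,1);\mathbb C)$ whose real and imaginary parts are orthonormal in $L^2$ and orthogonal to all polynomials of degree at most $k+1$. Let $\chi_n$ be $\chi$ transplanted to $I_n^-$, and let $g_n$ be $\re\chi$ transplanted to $I_n'$, both with the $L^2$ norm preserved. Cut $I_n''$ into $N_n$ equal pieces and put a rescaled copy of $|I_n''|^{-1/2}\chi$ on each. Call the result $\varphi_n$. Its real and imaginary parts are orthonormal, and $\sup|\varphi_n|=O(n)$. Moreover
\begin{equation}\label{phi}
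\|\varphi_n\|_{C^{k+1}}\leq c\,n^c\varrho_n^{-4k-4},\qquad\Bigl|\int\varphi_nf\,dt\Bigr|\leq c\|f\|_{C^{k+2}}\,\varrho_n^{4k+8},
\end{equation}
the second bound by Taylor's formula on each piece.

Let $a_n=a\varrho_n^{4k+7}$, with $a\in(0,1]$ so small that $3a_n\sup|\varphi_n|\leq1$ for all $n$. Define $\vartheta_n$ and $\kappa_n>0$ by
$$\vartheta_n=2^{-n-5}a_{n+1}^2/a_n,\qquad e^{-\kappa_n^2/2}=2^{-n}a_{n+2}^2 .$$
Then $\vartheta_n\leq a_n$ and $\kappa_n=O(n^2)$. Since $\lambda_{n+1}/\lambda_n\to1$, we have $\vartheta_n=\varrho_n^{4k+7+o(1)}$ as $n\to\infty$. Writing $[\zeta]_j=2\re(\zeta e^{ijx})$, set
\begin{align*}
b(t)&=\sum_n\bigl[c_ne^{-\lambda_n(t-t_*)}(\varphi_n-\varphi_n')(t)\bigr]_{2n^2},\\
\Xi(t)&=\sum_n\bigl[n^{-1}\vartheta_nc_ne^{-\lambda_n(t-t_*)}\chi_n(t)\bigr]_{2n^2}+\sum_n\bigl[e^{-n}e^{-(2n+1)^2(t-t_*)}g_n(t)\bigr]_{2n+1}.
\end{align*}
Up to powers of $n$, the $n$th terms are $O(\varrho_n)$ or $O(e^{-n})$ in each of the norms in the statement. For $b$ this follows from (\ref{phi}). So $b$ and $\Xi$ have the asserted regularity.

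\emph{Step 2: the cost.} For $u\in H$ define
$$r_n=\frac{\hat u(2n^2)}{c_n\varrho_n},\qquad\xi_n=\exp\bigl(i\kappa_ne^{n+(2n+1)^2\tau}\re\hat u(2n+1)\bigr),\qquad\Pi_n=\prod_{j<n}\xi_j,\qquad\eta=\frac{r_1}{a_1}.$$
Let $\Upsilon:\mathbb C\to[0,1]$ be smooth, vanish exactly on $\{\frac12\leq|\eta|\leq\frac32\}$, and equal $1$ for $|\eta|\geq2$. Let $\beta\in C_c^\infty(\mathbb R)$ equal $1$ on $[0,(1+\sqrt T)^2\sum_nc_n^2]$. Put
$$2\cK(u)=\Upsilon(\eta)+\beta\Bigl(\sum_n|\hat u(2n^2)|^2\Bigr)\Bigl(-|r_1|^2+\sum_{n\geq2}\bigl(a_n^2|\eta|^2-2a_n\re(\Pi_nr_n\bar\eta)\bigr)\Bigr).$$
We have $a_nr_n=ae^{-4\tau n^4}\hat u(2n^2)$, while the $m$th derivative of $\Pi_n$ is bounded by $e^{cmn^2}$. On the support of the cutoff, $\eta$ and the coefficients $\hat u(2n^2)$ are uniformly bounded. Hence $\cK$ is smooth, and it is bounded together with each of its derivatives.

\emph{Step 3: the terminal state.} Fix $u_0$ and $f$. From now on $r_n,\xi_n,\Pi_n,\eta$ are evaluated at $u(T)$. The function $Z=\re\hat u(t,1)$ solves $Z'=-Z+\Phi+f$, so $\int(\varphi_n-\varphi_n')Z\,dt=\int\varphi_n(\Phi+f)\,dt$. Solving the equation of the mode $2n^2$ gives $r_n=z_n+o_n$, where
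$$z_n=\int\varphi_n\Phi\,dt,\qquad o_n=\varrho_n^{4k+8}\hat u_0(2n^2)+\int\varphi_nf\,dt+\frac{\vartheta_n}n\int\chi_n\,dW .$$
The $o_n$ are $\cF_{t_*}$-measurable and do not depend on the control. Their deterministic parts are $o(\vartheta_n)$ by (\ref{phi}). The integrals $\int\chi_ndW$ are independent standard normal vectors in $\mathbb C=\mathbb R^2$. Thus the events $\{|o_n|\leq\vartheta_n\}$ are independent and have positive probability, and their complements have summable probabilities. Consequently
$$E=\{|o_n|\leq\vartheta_n\text{ for all }n\}\in\cF_{t_*}\qquad\text{satisfies}\qquad\PP(E)>0 .$$
Similarly, $\xi_n$ equals $\exp(i\kappa_n\int g_ndW)$ times a deterministic phase that does not depend on the control. The $\xi_n$ are independent, and $m_n=\E\xi_n$ has modulus $2^{-n}a_{n+2}^2$.

By Bessel's inequality, $\int_{t_*}^T\Phi^2dt\geq\sum|z_n|^2$. Equality holds when $\Phi=\sum\re(\bar z_n\varphi_n)$ on $(t_*,T]$. In particular the cutoff equals $1$ on $E$. Expanding the squares, we find on $E$
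\begin{equation}\label{id}
\sum_{n\geq1}|z_n|^2+2\cK(u(T))=\sum_{n\geq2}|\Pi_nz_n-a_n\eta|^2-2\re(\zeta\bar\eta)+\Upsilon(\eta)+|o_1|^2,
\end{equation}
where $\zeta=\sum_{n\geq1}a_no_n\Pi_n$.

\emph{Step 4: a chain of subspaces.} Let $\mathfrak L$ be the Hilbert space of complex, square integrable, $\cF_T$-measurable variables that vanish outside $E$. All variables below are multiplied by $1_E$. Let $\mathfrak L_n$ consist of the products $\Pi_ny$ with $y\in\mathfrak L$ measurable for $\cF_{t_n}$. Since $\xi_n$ is $\cF_{t_n}$-measurable, $\mathfrak L=\mathfrak L_1\supset\mathfrak L_2\supset\cdots$. The orthogonal projections are $P_ny=\Pi_n\E[\bar\Pi_ny|\cF_{t_n}]$. They commute with bounded $\cF_{t_*}$-measurable multipliers.

We claim that $\bigcap_n\mathfrak L_n=\{0\}$. Let $\mathcal A_n$ be generated by $\cF_{t_*}$ and the increments of $W$ on $[t_n,T]$. Then $\Pi_n$ is $\mathcal A_n$-measurable, and $\xi_n$ is independent of $\mathcal A_n\vee\cF_{t_{n+1}}$. If $y\in\mathfrak L_{n+1}$, then $y=\Pi_n\xi_ny'$ with $y'$ measurable for $\cF_{t_{n+1}}$, and so
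$$\|\E[y|\mathcal A_n]\|_{\mathfrak L}\leq|m_n|\,\|y\|_{\mathfrak L}.$$
The $\mathcal A_n$ increase to $\cF_T$, because $W$ is continuous and generates the filtration. Martingale convergence proves the claim.

Let $Q_j=P_j-P_{j+1}$ and $s_j=\sum_{n>j}a_n^2\geq a_{j+1}^2$. By the claim $\sum_jQ_j=I$. So the bounded nonnegative operator
$$S=\sum_{n\geq2}a_n^2(I-P_n)=\sum_{j\geq1}s_jQ_j$$
is injective. We have $P_j\Pi_n=\Pi_n$ for $j\leq n$, and $P_j\Pi_n=\bar m_n\cdots\bar m_{j-1}\Pi_j$ for $j>n$. Hence $Q_j\Pi_n$ vanishes for $j<n$. Its modulus is at most $2$ for $j=n$, and at most $2|m_{j-1}|=2^{2-j}a_{j+1}^2$ for $j>n$. It follows that
$$\eta_0=\sum_{n\geq1}a_no_n\sum_{j\geq n}s_j^{-1}Q_j\Pi_n$$
converges uniformly, solves $S\eta_0=\zeta$, and satisfies
$$|\eta_0|\leq\sum_n2a_n\vartheta_n(a_{n+1}^{-2}+1)\leq\tfrac18 .$$

\emph{Step 5: the infimum is not attained.} Define
$$\mathcal I(\Phi)=\E\Bigl[1_E\Bigl(\int_{t_*}^T\Phi^2dt+2\cK(u(T))-|o_1|^2\Bigr)\Bigr]+(S\eta_0,\eta_0)_{\mathfrak L}.$$
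For an admissible control $\Pi_nz_n\in\mathfrak L_n$, so $\|\Pi_nz_n-a_n\eta\|_{\mathfrak L}\geq a_n\|(I-P_n)\eta\|_{\mathfrak L}$. Hence (\ref{id}) gives
\begin{equation}\label{lower}
\mathcal I(\Phi)\geq\bigl(S(\eta-\eta_0),\eta-\eta_0\bigr)_{\mathfrak L}+\E[1_E\Upsilon(\eta)].
\end{equation}
The right side is strictly positive. Indeed, its first term vanishes only if $\eta=\eta_0$, and $\Upsilon(\eta_0)>0$.

Now let $\Phi\in\mathcal U$ be arbitrary. For $N\geq1$ put
$$\eta^N=\eta_0+\Pi_N,\qquad z_1^N=a_1\eta^N-o_1,\qquad z_n^N=a_n\E[\bar\Pi_n\eta^N|\cF_{t_n}]\quad(n\geq2).$$
The variable $\eta^N$ is measurable with respect to $\cF_{t_*}$ and the phases $\xi_j$. By independence, $z_n^N$ is measurable with respect to $\cF_{t_*}$ and the $\xi_j$ with $j\geq n$. It is therefore known at the left end of $I_n''$. Also $|z_n^N|\leq3a_n$.

Let $\Phi^N$ equal $\sum_n\re(\bar z_n^N\varphi_n)$ on $E\times(t_*,T]$, and let it equal $\Phi$ elsewhere. This control is admissible. On $E$ it produces $z_n=z_n^N$ and $\eta=\eta^N$, and it gives equality in (\ref{lower}). Since $\frac78\leq|\eta^N|\leq\frac98$ on $E$ and $\Pi_N\in\mathfrak L_N$,
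$$\mathcal I(\Phi^N)=(S\Pi_N,\Pi_N)_{\mathfrak L}\leq s_N\longrightarrow0 .$$
The two controls agree before $t_*$ and outside $E$. Thus $2\cJ_f(\Phi^N)-2\cJ_f(\Phi)=\mathcal I(\Phi^N)-\mathcal I(\Phi)$, which is negative for large $N$. So $\Phi$ is not optimal.

For the last assertion take $N_n=1$. Then $b$ is $C^\infty$ in time. The second bound in (\ref{phi}) is not needed when $f=0$, and the rest of the proof is unchanged.
\end{proof}

\begin{thebibliography}{99}
\bibitem{CS} P. Cardaliaguet and P. E. Souganidis, On first order mean field game systems with a common noise, arXiv:2009.12134.
\bibitem{CLL} T. Cass, C. Litterer and T. Lyons, Integrability and tail estimates for Gaussian rough differential equations, Ann. Probab. 41 (2013).
\bibitem{CT} E. A. Coayla-Teran, Necessary conditions for optimal control of SPDE with locally monotone coefficients, arXiv:1910.04186.
\bibitem{CMF} E. A. Coayla-Teran, P. M. Dias de Magalh\~aes and J. Ferreira, Existence of optimal controls for SPDE with locally monotone coefficients, Internat. J. Control 93 (2020).
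\bibitem{CDV} A. Cohen, I. Daubechies and P. Vial, Wavelets on the interval and fast wavelet transforms, Appl. Comput. Harmon. Anal. 1 (1993).
\bibitem{CR} A. M. G. Cox and B. A. Robinson, SDEs with no strong solution arising from a problem of stochastic control, arXiv:2205.02519.
\bibitem{CDL} G. Crippa and C. De Lellis, Estimates and regularity results for the DiPerna--Lions flow, J. Reine Angew. Math. 616 (2008).
\bibitem{DD} G. Da Prato and A. Debussche, Dynamic programming for the stochastic Navier--Stokes equations, M2AN Math. Model. Numer. Anal. 34 (2000).
\bibitem{EL} I. Ekeland and G. Lebourg, Generic Fr\'echet-differentiability and perturbed optimization problems in Banach spaces, Trans. Amer. Math. Soc. 224 (1976).
\bibitem{ENJ} N. El Karoui, D. H. Nguyen and M. Jeanblanc-Picqu\'e, Compactification methods in the control of degenerate diffusions: existence of an optimal control, Stochastics 20 (1987).
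\bibitem{GG} L. Galeati and M. Gubinelli, Noiseless regularisation by noise, Rev. Mat. Iberoam. 38 (2022).
\bibitem{GS} D. Gatarek and J. Sobczyk, On the existence of optimal controls of Hilbert space-valued diffusions, SIAM J. Control Optim. 32 (1994).
\bibitem{HM} M. Hairer and J. C. Mattingly, Ergodicity of the 2D Navier--Stokes equations with degenerate stochastic forcing, Ann. of Math. 164 (2006).
\bibitem{HSY} B. R. Hunt, T. Sauer and J. A. Yorke, Prevalence: a translation-invariant ``almost every'' on infinite-dimensional spaces, Bull. Amer. Math. Soc. 27 (1992).
\bibitem{KMMS} O. Kapustyan, O. Martynyuk, O. Misiats and O. Stanzhytskyi, On the optimal control problem of stochastic semilinear partial differential equations with non-globally Lipschitz coefficients, arXiv:2608.23985.
\bibitem{KS} S. Kuksin and A. Shirikyan, Mathematics of Two-Dimensional Turbulence, Cambridge University Press, 2012.
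\bibitem{Li} H. Lisei, Existence of optimal and $\varepsilon$-optimal controls for the stochastic Navier--Stokes equation, Nonlinear Anal. 51 (2002).
\bibitem{LR} W. Liu and M. R\"ockner, SPDE in Hilbert space with locally monotone coefficients, J. Funct. Anal. 259 (2010).
\bibitem{Ts} B. S. Tsirelson, An example of a stochastic differential equation having no strong solution, Theory Probab. Appl. 20 (1975).
\bibitem{WZ} H. Wang and J. Zhang, Forward backward SDEs in weak formulation, arXiv:1712.08982.
\bibitem{Zo} G. Zong, Existence of optimal controls for stochastic partial differential equations with fully local monotone coefficients, arXiv:2501.02027.
\end{thebibliography}
\end{document}
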